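# MYCIN's Combination Functions Are the Boldest Sound Calculus for Symmetric Tree Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a probabilistic justification for MYCIN's parallel and sequential combination functions taken together. The setting is a tree of binary propositions. Each rule is symmetric (its sensitivity equals its specificity), is paired with a rule for the negated premise, and carries a certainty factor that may understate, but does not overstate, its strength. In every such net MYCIN is *sound*: its output is distributed like that of a randomly chosen one-level net with no overstated rules. It follows that a false hypothesis receives a certainty factor of at least $x>0$ with probability at most $1-x$. Bayesian propagation of the same numbers can violate this bound by any factor. Among calculi that add weights of evidence and chain rules associatively through odd, strictly increasing functions, the sound ones are exactly those that are nowhere bolder than MYCIN's. MYCIN is also accurate in this setting. When the stated strengths are exact, its error probability is at most twice the Bayes error of the net with all strengths halved. Given only a lower bound on the strengths, it reaches the Kesten–Stigum threshold on arbitrary trees. The bound on false confirmation extends to a class of asymmetric nets.

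## Introduction

The certainty factor model [1,2] is usually regarded as a flawed approximation to probability theory. The basis for this view is Heckerman's analysis [3]. He showed that MYCIN's parallel combination function is Bayes' theorem on a transformed scale, but that its sequential function has no exact interpretation to match. He proposed a Bayesian replacement. He then asked why MYCIN had performed so well with the wrong function and with loosely elicited numbers.

An exact interpretation presumes that the numbers are right. In this paper we suppose only that the expert is cautious, so that each rule is *at least* as reliable as stated. We ask which methods of propagation preserve that caution through a net of unlimited depth and width. For trees of symmetric rules we obtain three results.

1. MYCIN's functions preserve caution (Theorem 1), and Bayesian propagation does not.
2. Among additive, associative calculi with strictly increasing sequential functions, MYCIN's is the unique boldest one that preserves caution (Theorem 2). Both of its formulas can be derived from this property.
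3. MYCIN is comparable in accuracy to the best possible method run on a weakened copy of the net, with constants that do not depend on the net (Theorem 3).

## Previous Work

Hájek [4] showed that parallel combination functions are addition on a suitable scale. Heckerman [3] identified MYCIN's scale with the log-likelihood ratio, and we use his reading throughout. He also showed that every rule needs a companion for the negated premise. Wise [5] tested a two-sided MYCIN experimentally. The weight $-\ln(1-x)$ and discounting by multiplication both occur in Shafer's theory [6]. Tammet, Järv and Draheim [7] recently gave a generative model for the parallel function. Insensitivity to imprecise numbers has been studied by experiment [8] and through bounds on the effect of changing a parameter [9].

Symmetric tree nets are known in probability theory as broadcast processes. Evans, Kenyon, Peres and Schulman [10] found the threshold for inferring the root of an arbitrary tree when the strengths are known. Mossel [11] reached the threshold on regular trees with only a lower bound on the strengths, by taking majorities over blocks of levels. Our recursion (13) has the form of his. Clancy, Lyu, Roch and Sly [12] showed that Bayesian propagation tolerates misestimated strengths on binary trees whose error rates are very small, far from the threshold. We know of no earlier method that reaches the threshold on arbitrary trees from lower bounds alone while also reporting a valid measure of confidence.

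The idea of protecting a likelihood ratio by shrinking it goes back to Huber [13]. A nonnegative statistic with mean at most one under a null hypothesis is called an e-value [14]. The weighting by $e^{-y/2}$ in our proofs is familiar from coding theory [15].

## MYCIN's Certainty Factors

### Symmetric nets

An *inference net* is a finite rooted tree of propositions. The root is the hypothesis $H$, and the leaves are observed. Write $\sigma_v=1$ if proposition $v$ is true and $\sigma_v=-1$ if it is false. The states are Markov on the tree: given $\sigma_v$, the subtrees of the children of $v$ are independent of one another and of the rest of the net.

Each child $u$ of $v$ is the premise of a rule about $v$. The rule is *symmetric* with *strength* $\theta_u\in[0,1]$ if

$$p(\sigma_u=\sigma_v\mid\sigma_v)=\frac{1+\theta_u}{2}$$

for both values of $\sigma_v$. A disconfirming rule takes this form once its premise is negated. We assume that all rules are symmetric until the section on asymmetric rules. The signs $\eta_u=\sigma_u\sigma_v$ are then independent of one another and of $H$, and $\mathbb E\eta_u=\theta_u$.

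### The combination functions

The rule IF $u$ THEN $v$ carries a certainty factor $c_u\in[0,1)$. Its companion IF $\sim u$ THEN $v$ carries $-c_u$. Let $X_u$ be the certainty factor of $u$, with $X_u=\sigma_u$ at a leaf. Under MYCIN's sequential combination, the two rules together contribute

$$c_u\max(0,X_u)-c_u\max(0,-X_u)=c_uX_u .$$

The contributions of the children of $v$ are merged into $X_v$ by parallel combination:

$$x\oplus x'=\begin{cases}x+x'-xx' & x,x'\ge0,\\ x+x'+xx' & x,x'\le 0,\\ \dfrac{x+x'}{1-\min(|x|,|x'|)}&\text{otherwise.}\end{cases}\tag{1}$$

We write $CF$ for the value reached at the root. Put

$$G(w)=\operatorname{sgn}(w)\,(1-e^{-|w|}).\tag{2}$$

Then $G(w)\oplus G(w')=G(w+w')$. We call $W_v=G^{-1}(X_v)$ the *weight* of an internal node $v$. Following [3], we read $\lambda=e^{W}$, where $W$ is the weight of the root, as the likelihood ratio that MYCIN claims for $H$.

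It is convenient to work with $Y_v=\sigma_vW_v$, the weight in favor of the truth. It satisfies

$$Y_v=\sum_{u\text{ child of }v}Y'_u,\qquad Y'_u=\begin{cases}\eta_u\,G^{-1}(c_u)&u\text{ a leaf},\\ \eta_u\,G^{-1}(c_uG(Y_u))&\text{otherwise.}\end{cases}\tag{3}$$

The summands are independent, and $Y_v$ is independent of $\sigma_v$.

### Cautious certainty factors

A net is *cautious* if

$$c_u\le\theta_u\ \text{ for internal }u,\qquad c_u\le\frac{2\theta_u}{1+\theta_u}\ \text{ for leaves }u.$$

The condition on a leaf says that its weight $G^{-1}(c_u)$ is at most its true log-likelihood ratio. Both conditions hold if $c_u\le\theta_u$ everywhere. When priors are $1/2$, the original definition of certainty factors [1] gives exactly $c_u=\theta_u$. We place no limit on how far a rule may be understated.

## Requirements of a cautious interpretation

Call a net *flat* if every child of the root is a leaf. Flat nets raise no question about propagation, since adding the stated weights is Bayes' theorem applied to the stated numbers. The purpose of sequential combination is to replace chains of rules by direct ones. If it preserves caution, the result should behave like a flat net that is still cautious.

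Accordingly, we call a random variable $Y$ *sound* if its law is a finite mixture of the laws of $Y_{\rm root}$ in cautious flat nets. This definition refers to no sequential function.

The simplest example has two leaves. One has exact weight $a\ge0$. The other is infallible but is given only weight $s\ge 0$. This yields the *elementary law*

$$p(Y=s+a)=\frac{e^a}{1+e^a},\qquad p(Y=s-a)=\frac1{1+e^a},\tag{4}$$

which is a point mass at $s$ when $a=0$.

**Lemma 1.** *For a random variable $Y$ with finitely many values, the following are equivalent.*

*(a) $Y$ is sound.*

*(b) The law of $Y$ is a finite mixture of elementary laws.*

*(c) For every odd nondecreasing function $\varphi$,*

$$\mathbb E\big[\varphi(Y)e^{-Y/2}\big]\ge0.\tag{5}$$

*Moreover, a sum of independent sound variables is sound.*

*Proof.* We first show that (5) passes to independent sums. For odd $\varphi$,

$$\varphi(y+z)=\tfrac12[\varphi(y+z)+\varphi(y-z)]+\tfrac12[\varphi(z+y)+\varphi(z-y)].\tag{6}$$

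If $\varphi$ is also nondecreasing, the first bracket is odd and nondecreasing in $y$ for each $z$. The second is odd and nondecreasing in $z$ for each $y$. Multiply by $e^{-y/2}e^{-z/2}$. Averaging the first term over $y$ first, and the second over $z$ first, shows that both have nonnegative expectation.

(a) implies (c). A cautious leaf contributes $\pm w$ with probabilities $\pi$ and $1-\pi$, where $\pi\ge e^w(1-\pi)$. For this variable the left side of (5) is $\varphi(w)[\pi e^{-w/2}-(1-\pi)e^{w/2}]\ge0$. Sums and mixtures preserve (5).

(c) implies (b). Let $\nu$ put mass $p(Y=y)e^{-y/2}$ at $y$. Taking $\varphi(y)=\operatorname{sgn}(y)\mathbf 1\{|y|\ge z\}$ gives

$$\nu[z,\infty)\ge\nu(-\infty,-z]\qquad(z>0).$$

Go through the negative values $-z$ in order of decreasing magnitude. Pair the $\nu$-mass at $-z$, in pieces if necessary, with equal unused mass at points $y\ge z$. The displayed inequality guarantees that enough is available. Within a pair, the probabilities of $y$ and $-z$ are in the ratio $e^{(y+z)/2}$. The pair is therefore a multiple of (4) with $a=(y+z)/2$ and $s=(y-z)/2$. The unpaired mass lies at points $y\ge0$, and these are elementary laws with $a=0$.

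(b) implies (a), by the two-leaf example. ∎

## Sequential combination

Lemma 1 takes care of parallel combination. We now show that multiplication on the scale (2) also preserves soundness.

**Lemma 2.** *Let $Y$ be sound, and let $\eta$ be an independent sign with mean $\theta\in[0,1]$. Let $f$ be odd and nondecreasing, with $G(f(w))\le\theta G(w)$ for $w\ge0$. Then $\eta f(Y)$ is sound.*

*Proof.* Let $\varphi$ be odd and nondecreasing. Averaging over $\eta$ gives

$$\mathbb E\big[\varphi(\eta f(Y))e^{-\eta f(Y)/2}\big]=\mathbb E\big[\varphi(f(Y))\,k(Y)\big],\qquad k(y)=\theta\cosh\frac{f(y)}2-\sinh\frac{f(y)}2 .\tag{7}$$

We claim that for $w\ge0$,

$$k(w)\ge\theta e^{-w/2},\qquad k(-w)\le\theta e^{w/2}.\tag{8}$$

Given (8), the expectation in (7) is at least $\theta\,\mathbb E[\varphi(f(Y))e^{-Y/2}]$. This is nonnegative because $\varphi\circ f$ is odd and nondecreasing.

To prove (8), put $x=G(w)$, so that $e^{-w}=1-x$. The function $\theta\cosh(z/2)-\sinh(z/2)$ decreases in $z$. It therefore suffices to treat the largest permitted value of $f(w)$, for which $e^{-f(w)}=1-\theta x$. In that case

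$$k(w)=\theta\,\frac{1-(1+\theta)x/2}{\sqrt{1-\theta x}},\qquad k(-w)=\theta\,\frac{1+(1-\theta)x/2}{\sqrt{1-\theta x}}.$$

The first inequality in (8) follows from

$$\frac{(1-x)+(1-\theta x)}2\ge\sqrt{(1-x)(1-\theta x)}.$$

The second follows from

$$\Big(1+\frac{(1-\theta)x}{2}\Big)^2\le1+(1-\theta)x(1+x)\le1+\frac{(1-\theta)x}{1-x}=\frac{1-\theta x}{1-x}.\qquad∎$$

## A probabilistic interpretation

**Theorem 1.** *In every cautious symmetric net, $Y_{\rm root}$ is sound. Consequently, writing $\sigma$ for the state of the root:*

*(i) On an enlarged probability space, $W=L+\sigma S$, where $S\ge0$ and $L$ is an exact log-likelihood ratio. That is, $p(L=\ell\mid H)=e^\ell\,p(L=\ell\mid\sim H)$ for every $\ell$.*

*(ii) For $0<x<1$,*

$$p(CF\ge x\mid\sim H)\le(1-x)\,p(CF\ge x\mid H).\tag{9}$$

*(iii) $\mathbb E[\lambda\mid\sim H]\le1$ and $\mathbb E[1/\lambda\mid H]\le1$.*

*Proof.* Soundness follows from (3) and Lemmas 1 and 2, by induction from the leaves. Write $Y=Y_{\rm root}$, and express its law as a mixture of elementary laws.

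For (i), draw the component $(a,s)$ from its conditional law given $Y$. Set $S=s$ and $L=\sigma(Y-s)$. The variable $Y-s$ is independent of $\sigma$, and (4) gives $p(Y-s=\ell)=e^\ell p(Y-s=-\ell)$.

For (ii), put $w=G^{-1}(x)$. We need $p(Y\le-w)\le e^{-w}p(Y\ge w)$, and it suffices to check this for (4). If $s-a\le-w$, then $a\ge w$. Hence $s+a\ge w$, and the two probabilities have ratio $e^{-a}\le e^{-w}$.

For (iii), both expectations equal $\mathbb Ee^{-Y}$. Under (4) this is $e^{-s}\le1$. ∎

Part (i) says that MYCIN reports the weight of an exact Bayesian, plus an error that always points toward the truth. The variable $L$ is a device for comparison and need not be computable from the evidence.

Part (ii) gives the number an operational meaning. The event that MYCIN reports $.95$ or more has likelihood ratio at least $20$. If $H$ is false, that event has probability at most $.05$. These statements hold for every prior and for nets of every size and shape.

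The proof gives two extensions. First, Lemma 2 permits any odd monotone shrinking of a rule's contribution. Theorem 1 therefore survives rounding toward zero, as well as MYCIN's practice of ignoring premises with certainty below $.2$. Second, (5) is preserved by averaging. The strengths may therefore be random, with any joint law independent of $H$, provided the net is always cautious. In that case the evidence need not be conditionally independent given $H$.

### Relationship to Bayes' theorem

For a symmetric rule with stated strength $c$, the exact sequential function of [3] sends the weight $w$ to

$$2\operatorname{artanh}\big(c\tanh(w/2)\big).\tag{10}$$

One might expect (10) to preserve caution as well. It does not.

Let $E$ have two leaves. One is right with probability $9/10$ and is given its exact likelihood ratio, $9$. The other is always right but is given the ratio $3$. Then $e^{Y_E}$ equals $27$ with probability $9/10$, and $1/3$ otherwise. Let $E$ bear on $H$ with $c=\theta=1/2$. Function (10) turns the two ratios into $41/15$ and $3/5$. The contribution $Y'$ of this subnet has

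$$\mathbb Ee^{-Y'}=\frac9{10}\Big(\frac34\cdot\frac{15}{41}+\frac14\cdot\frac{41}{15}\Big)+\frac1{10}\Big(\frac34\cdot\frac53+\frac14\cdot\frac35\Big)=\frac{1027}{1025}.$$

Attach $n$ such subnets to $H$. The reported likelihood ratio satisfies $\lambda\le3^n$ and $\mathbb E[\lambda\mid\sim H]=(1027/1025)^n$. If $p(\lambda\ge y\mid\sim H)\le K/y$ held for all $y>1$, integration would bound this expectation by $1+Kn\ln3$. For any fixed $K$, that fails when $n$ is large. Thus Bayesian propagation of cautious numbers can exceed the false-confirmation bound by any factor.

## Other combination functions

A method can be sound merely by being timid. We now show that MYCIN is no more timid than it has to be.

Define a *calculus* to be a family of odd, strictly increasing functions $f_c:\mathbb R\to\mathbb R$, for $0<c<1$, such that

$$f_{cc'}=f_c\circ f_{c'}.\tag{11}$$

We set $f_0=0$. A calculus treats leaves as before and adds weights. An internal premise of weight $w$ contributes $f_c(w)$ through a rule of stated strength $c$.

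Addition is what Bayes' theorem requires in flat nets. Condition (11) is the associativity of chaining: two symmetric rules in series form a single symmetric rule, whose strength is the product of theirs. Both (10) and MYCIN's function $G^{-1}(cG(w))$ are calculi. We assume no continuity.

A calculus is *sound* if it makes $Y_{\rm root}$ sound in every cautious symmetric net.

**Theorem 2.** *A calculus is sound if and only if*

$$f_c(w)\le G^{-1}(cG(w))\qquad\text{for all }0<c<1,\ w\ge0 .$$

*Proof.* Sufficiency follows from Lemmas 1 and 2.

For necessity, fix $c$ and $0<\delta<w$. Let $H$ have a single premise $E$, with stated and true strength $c$. Give $E$ two leaves, so that $Y_E$ has the law (4) with $a=(w+\delta)/2$ and $s=(w-\delta)/2$. Its values are $w$ and $-\delta$. Applying (5) and (7) with $\varphi=\operatorname{sgn}$ gives

$$e^{(w+\delta)/2}k(w)\ge k(-\delta)\ge c .$$

Letting $\delta\to0$, we obtain $k(w)\ge ce^{-w/2}$.

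Put $t=e^{-w/2}$ and $t'=e^{-f_c(w)/2}$. Also put $x=G(w)=1-t^2$ and $x'=G(f_c(w))=1-t'^2>0$. Since $k(w)=ct'-(1-c)x'/(2t')$, the last inequality reads

$$t'-t\ge\Big(\frac1c-1\Big)\frac{x'}{2t'} .$$

In particular $t'>t$. Multiply by $t'+t$, and write $\rho=(1+t/t')/2\in(0,1)$. By Bernoulli's inequality,

$$\frac x{x'}\ge1+\Big(\frac1c-1\Big)\rho\ge c^{-\rho}.$$

Also $1-\rho=\frac12(1-e^{-(w-f_c(w))/2})\le(w-f_c(w))/4$. Hence, for all $c$ and all $w>0$,

$$G(f_c(w))\le c^{\,1-(w-f_c(w))/4}\,G(w).\tag{12}$$

Now split the rule into $n$ equal links. Apply (12) with $c^{1/n}$ in place of $c$, along the sequence $w_0=w$, $w_{j+1}=f_{c^{1/n}}(w_j)$. By (11), $w_n=f_c(w)$. The differences in the exponents telescope, and so

$$G(f_c(w))\le c^{\,1-(w-f_c(w))/(4n)}\,G(w).$$

Let $n\to\infty$. ∎

Theorem 2 singles out MYCIN's scale as well. Suppose that the boldest sound calculus is multiplication by $c$ on some odd increasing scale $\tilde G$ with $\tilde G(\infty)=1$. Then $h=\tilde G\circ G^{-1}$ satisfies $h(cx)=ch(x)$ for $c,x\in(0,1)$. So $h$ is linear, and therefore $\tilde G=G$. Of the infinitely many scales found in [3], only (2) has this property, and addition on that scale is the three-case formula (1).

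## The accuracy of certainty factors

Soundness does not say that the output is informative. MYCIN shrinks weights at every level, so one might fear that nothing survives in a deep net.

Let MYCIN decide on $H$ by the sign of $CF$, tossing a coin at zero. Call its error probability $R_{CF}$. For comparison, take the same tree with prior $1/2$ and strengths $\tau_u\ge0$. Let $R_\tau$ be the least error probability of any method in that net, when the strengths are known exactly.

**Theorem 3.** *In every cautious symmetric net the following hold.*

*(i) If $\tau_u^2\le c_u\theta_u/4$ for all $u$, then $R_{CF}\le2R_\tau(1-R_\tau)$.*

*(ii) If $0<\varepsilon<1$ and $\tau_u^2\le(1-\varepsilon)c_u\theta_u$ for all $u$, then*

$$1-2R_{CF}\ge\frac{\varepsilon^2}{132}\,(1-2R_\tau)^2 .$$

The proof follows two measures of information:

$$m(Y)=\mathbb E\,G(Y),\qquad I(Y)=1-\mathbb Ee^{-Y/2}.$$

The first behaves simply under sequential combination, and the second under parallel combination. Soundness makes them comparable.

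**Lemma 3.** *Let $Y$ be sound. Then*

$$\mathbb E\,G(Y)^2\le2m(Y),\qquad \tfrac14m(Y)\le I(Y)\le m(Y),$$

$$p(Y<0)+\tfrac12p(Y=0)\le\tfrac12(1-I(Y)).$$

*Also, $\mathbb E\varphi(Y)\ge0$ for every odd nondecreasing $\varphi$.*

*Proof.* Put $t=e^{-|y|/2}$. In each row below, $\varphi$ is odd and nondecreasing. The last two columns give $h(y)-\varphi(y)e^{-y/2}$, which is nonnegative. So $\mathbb Eh(Y)\ge0$ by (5), and this proves the first three inequalities.

| $h(y)$ | $\varphi(y)$ | $y\ge0$ | $y<0$ |
|---|---|---|---|
| $2G-G^2$ | $2G$ | $(1-t^2)(1-t)^2$ | $(1-t^2)(1-t)^2(2+t)/t$ |
| $G-1+e^{-y/2}$ | $\operatorname{sgn}(y)(1-t)$ | $0$ | $(1-t)^2(2+t)/t$ |
| $1-e^{-y/2}-G/4$ | $\operatorname{sgn}(y)(1-t)(3-t)/(4t)$ | $0$ | $(1-t)^3(3+t)/(4t^2)$ |

The remaining claims need only be checked for (4). There $\frac12(1-I)=e^{(a-s)/2}/(1+e^a)$. The error probability is zero if $s>a$, and it is at most $1/(1+e^a)$ otherwise. Finally, $e^a\varphi(s+a)+\varphi(s-a)\ge\varphi(a+s)-\varphi(a-s)\ge0$. ∎

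Next we show that parallel combination loses almost nothing when the total evidence is weak, however many rules are combined.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be independent and sound, and put $M=\sum_i m(Y_i)$. For $0<\varepsilon<1$,*

$$m(Y_1+\dots+Y_n)\ge\min\{(1-\varepsilon)M,\ \varepsilon^2/33\}.\tag{13}$$

*Proof.* Write $S_i=Y_1+\dots+Y_i$. Suppose first that $M>\varepsilon^2/8$. By Lemma 3,

$$m(S_n)\ge I(S_n)=1-\prod_i(1-I(Y_i))\ge1-e^{-M/4}\ge1-e^{-\varepsilon^2/32}\ge\varepsilon^2/33 .$$

Now suppose that $M\le\varepsilon^2/8$. Take independent fair signs $\xi_0,\dots,\xi_n$, and put

$$T_i=\sum_{j>i}\xi_jY_j,\qquad U_i=\xi_0S_{i-1}+T_i .$$

Apply (6) to the odd function $y\mapsto\mathbb E\,G(y+T_i)$, with arguments $Y_i$ and $S_{i-1}$. This gives

$$\mathbb E\,G(S_i+T_i)=\mathbb E\,G(Y_i+U_i)+\mathbb E\,G(S_{i-1}+T_{i-1}).$$

Since $\mathbb E\,G(T_0)=0$, summing over $i$ yields $m(S_n)=\sum_i\mathbb E\,G(Y_i+U_i)$.

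The variable $U_i$ is symmetric and independent of $Y_i$. Since $G'(y)=e^{-|y|}$, the function

$$y\mapsto\mathbb E\,G(y+U_i)-G(y)\,\mathbb Ee^{-|U_i|}$$

is odd and nondecreasing. The last part of Lemma 3 therefore gives

$$m(S_n)\ge\sum_i m(Y_i)\big(1-\mathbb E|G(U_i)|\big).\tag{14}$$

To bound $\mathbb E|G(U_i)|$ we use

$$\tfrac12\big[G(y+z)^2+G(y-z)^2\big]\le G(y)^2+G(z)^2 .\tag{15}$$

In proving (15) we may assume $y\ge z\ge0$. With $x=G(y)$ and $x'=G(z)$, formula (1) gives $G(y+z)=x+x'(1-x)$ and $0\le G(y-z)\le x-x'(1-x)$. Squaring and adding proves (15).

By (15), Lemma 3, and $I(S_{i-1})\le\sum_{j<i}I(Y_j)$,

$$\mathbb E\,G(U_i)^2\le\mathbb E\,G(S_{i-1})^2+\sum_{j>i}\mathbb E\,G(Y_j)^2\le8I(S_{i-1})+2\sum_{j>i}m(Y_j)\le8M\le\varepsilon^2 .$$

Thus $\mathbb E|G(U_i)|\le\varepsilon$, and (14) gives $m(S_n)\ge(1-\varepsilon)M$. ∎

*Proof of Theorem 3.* In the comparison net, let $B_v$ be the mean square of the posterior mean of $\sigma_v$, given the leaves of its subtree. Then $B_v=1$ at leaves, and $B_{\rm root}\ge(1-2R_\tau)^2$. We need the standard bound (see [10,16] for bounds of this kind)

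$$1-B_v\ge\prod_{u\text{ child of }v}(1-\tau_u^2B_u).\tag{16}$$

To verify it, note that a rule multiplies the posterior mean by $\tau_u$. Suppose that two conditionally independent bodies of evidence give posterior means $x$ and $x'$. Together they give $(x+x')/(1+xx')$, and their joint law has density $1+xx'$ relative to the product of their marginals. So the combined value of $1-B$ is the mean of $(1-x^2)(1-x'^2)/(1+xx')$ under that product. Averaging over the sign of $x$ replaces $1/(1+xx')$ by $1/(1-x^2x'^2)\ge1$. This proves (16).

For MYCIN, write $m_v=m(Y_v)$ and $I_v=I(Y_v)$, and set both equal to $1$ at leaves. Every $Y'_u$ in (3) is sound, and

$$m(Y'_u)=c_u\theta_um_u .$$

(i) Lemma 3 gives $I(Y'_u)\ge c_u\theta_um_u/4\ge\tau_u^2I_u$. Hence $1-I_v\le\prod_u(1-\tau_u^2I_u)$. By (16) and induction, $I_v\ge B_v$ for all $v$. Therefore

$$R_{CF}\le\tfrac12(1-B_{\rm root})\le2R_\tau(1-R_\tau).$$

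(ii) Lemma 4 gives $m_v\ge\min\{\sum_u\tau_u^2m_u,\ \varepsilon^2/33\}$. From (16), $B_v\le\min\{\sum_u\tau_u^2B_u,\ 1\}$. By induction, $m_v\ge\varepsilon^2B_v/33$. Finally, $1-2R_{CF}\ge I_{\rm root}\ge m_{\rm root}/4$. ∎

### Nets of unbounded depth

Let $T$ be an infinite, locally finite tree without leaves. Let $\operatorname{br}(T)$ be its branching number, which equals $d$ if every node has $d$ children. Cut $T$ at depth $n$ and observe that level. Suppose that the prior is $1/2$ and all strengths equal $\tau$. It is shown in [10] that the Bayes error stays bounded away from $1/2$ if $\tau^2\operatorname{br}(T)>1$, and tends to $1/2$ if $\tau^2\operatorname{br}(T)<1$. This is the Kesten–Stigum threshold.

**Corollary.** *Give every rule of $T$ the certainty factor $c<1$, where $c^2\operatorname{br}(T)>1$. Then $R_{CF}$ is bounded away from $1/2$, uniformly over all depths and over all symmetric rules with strengths $\theta_u\ge c$.*

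*Proof.* Choose $\varepsilon>0$ with $(1-\varepsilon)c^2\operatorname{br}(T)>1$. Apply Theorem 3(ii) with $\tau^2=(1-\varepsilon)c^2$. ∎

If $c^2\operatorname{br}(T)<1$, no method can give such a guarantee, since the strengths might all equal $c$.

## Asymmetric rules

Now consider a tree net with general rules. For a rule IF $E$ THEN $D$, put $\alpha=p(E\mid D)$ and $\beta=p(E\mid\sim D)$. Let the rule carry the certainty factor $c$, and let its companion carry $-d$. The protection against false confirmation persists when rules are at least as specific as they are sensitive.

**Theorem 4.** *Suppose that every rule of a tree net has $\beta\le\alpha\le1-\beta$, $\ 0\le c\le d<1$, and $c\le1-2\beta$. Then $\mathbb E[\lambda\mid\sim H]\le1$, and $p(CF\ge x\mid\sim H)\le1-x$ for $0<x<1$.*

*Proof.* Form a second net by raising each $\alpha$ to $1-\beta$ and lowering each $d$ to $c$. It is symmetric, with strengths $1-2\beta$, and it is cautious. Start both nets with $H$ false. Since $\beta\le\alpha\le1-\beta$, we can couple them from the root downward so that every proposition true in the first net is true in the second.

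In the first net, a premise with certainty $X$ contributes $cX$ if $X\ge0$, and $dX\le cX$ if $X<0$. Since $\oplus$ is increasing, induction shows that every certainty factor in the first net is at most its counterpart in the second. Apply Theorem 1(iii) and Markov's inequality. ∎

For a confirming rule, the original definition [1] gives

$$c=\frac{p(D\mid E)-p(D)}{1-p(D)}=(\alpha-\beta)\frac{p(D)}{p(E)},\qquad d=\frac{p(D)-p(D\mid\sim E)}{p(D)}=(\alpha-\beta)\frac{1-p(D)}{1-p(E)} .$$

Theorem 4 thus covers the original certainty factors whenever every rule has $0<\beta\le\alpha\le1-\beta$ and $0<p(D)\le p(E)$.

Symmetry cannot simply be dropped from the two-sided guarantee, whatever method is used. Attach $n$ chains of two rules each to $H$, and suppose we know only that all sensitivities and specificities are at least $1/\sqrt2$. If $(\alpha,\beta)=(1/\sqrt2,0)$ throughout and $H$ is true, the leaves are independent fair coins. The same is true if $(\alpha,\beta)=(1,1-1/\sqrt2)$ throughout and $H$ is false. A report satisfying Theorem 1(iii) in both nets has $\mathbb E[\lambda+1/\lambda]\le2$ under fair coins. It must therefore equal $1$ identically.

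## Discussion

*Why is MYCIN so successful?*

Within symmetric tree nets, its functions suit an expert who can vouch only for lower bounds. Understated numbers never produce false confidence in the sense of (9). They affect the accuracy guarantees only through the products $c_u\theta_u$. We do not claim that the historical knowledge base met our assumptions. It had multiple paths and compound premises, which we have not treated.

*Should MYCIN's functions be preferred to Bayes' theorem?*

When the strengths are known exactly, Bayesian propagation is optimal. The appendix shows that its advantage can then be as large as possible, so some weakening of the comparison net in Theorem 3 is unavoidable. When only lower bounds are known, MYCIN has a guarantee that Bayesian propagation of those bounds lacks. Note that Theorem 2 concerns soundness as defined above. We have not determined which calculi satisfy only the weaker inequality (9).

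## Summary and conclusions

For trees of symmetric, two-sided, cautiously stated rules, MYCIN's parallel and sequential functions have a joint probabilistic interpretation. The reported weight is an exact log-likelihood ratio plus an error toward the truth, and the reported certainty factor is a valid level of confidence. Among additive, associative calculi with odd, strictly increasing sequential functions, MYCIN's is the unique boldest sound one. It also extracts information down to the Kesten–Stigum threshold, given only a lower bound on the strengths.

## Appendix: the price of caution

**Proposition.** *For every $\delta>0$ there is a symmetric net, with $c_u=\theta_u$ for all $u$, in which the Bayes error at prior $1/2$ is below $\delta$ while $R_{CF}>1/2-\delta$.*

*Proof.* To each net with $c=\theta$ attach the triple $(m,q,B)$ at its root. Here $q=\mathbb E\,G(Y)^2$, and $B$ is computed with the true strengths. Lemma 3 gives $q\le2m$. The Cauchy–Schwarz inequality gives $m^2\le qB$, because $m$ is the expected product of $CF$ and the posterior mean. Both inequalities hold on the closure $\mathcal A$ of the set of triples.

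Fix $K>0$, and attach $N$ copies of a net to a new root by rules with $c=\theta=\sqrt{K/N}$. Each summand in (3) is $O(N^{-1/2})$. Its mean is $Km/N+O(N^{-3/2})$, and its second moment is $Kq/N+O(N^{-3/2})$. As $N\to\infty$, the new $Y$ therefore converges in law to $Km+\sqrt{Kq}\,Z$, where $Z$ is standard normal.

In the same way, half the exact log-likelihood ratio in favor of the truth converges to $KB+\sqrt{KB}\,Z$. So the new $B$ tends to $b(KB)$, where $b(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z)$. This is the mean square of the posterior mean of a fair sign $\sigma$ given $\gamma\sigma+\sqrt\gamma Z$. Comparison with the best linear predictor gives $b(\gamma)\ge\gamma/(1+\gamma)$.

By continuity, this limiting operation maps $\mathcal A$ into itself. The new value of $m$ satisfies

$$\mathbb E\,G(Km+\sqrt{Kq}\,Z)\le Km\,\mathbb Ee^{-\sqrt{Kq}\,|Z|},\tag{17}$$

because $\mathbb E\,G'(\mu+\sqrt{Kq}\,Z)$ is largest at $\mu=0$.

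Fix $0<r<1$. Choose $\gamma>0$ so small that

$$\kappa=(1+\gamma)\,\mathbb Ee^{-r\sqrt\gamma\,|Z|}<1 .$$

Start from any triple with $B>0$, and repeat the operation with $K=\gamma/B$. After the first step, $B=b(\gamma)$ remains fixed and $K\le1+\gamma$. As long as $m\ge rB$, we have $Kq\ge Km^2/B\ge r^2\gamma$, so by (17) the next step multiplies $m$ by at most $\kappa$. After finitely many steps $m<rB$. Since this inequality is strict, it holds for some finite net.

Apply the construction once more to that net, with $K=1/(B\sqrt r)$. Give the new root one extra leaf, with $c=\theta=r^{1/8}$. As $N\to\infty$, the Bayes error is at most $p(Z>r^{-1/4})+o(1)$.

MYCIN's total weight from the $N$ copies has second moment at most $r+2\sqrt r+o(1)$. With probability at least $1-3r^{1/4}-o(1)$, its magnitude is less than $r^{1/8}$, and the extra leaf then determines the decision. Hence

$$R_{CF}\ge\tfrac12(1-r^{1/8})-3r^{1/4}-o(1).$$

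Take $r$ small and then $N$ large. ∎
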